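# Optimal Agnostic Regression for Lipschitz Functions via Nearest-Neighbor Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning Lipschitz functions on a metric space usually come from uniform convergence, whose rate is the Wasserstein distance between a distribution and its empirical measure. The known lower bounds can be smaller by a factor of $\log n$, and the two sides do not match even on the unit square. We determine the minimax excess risk under absolute loss, up to universal constants, on every totally bounded metric space. It is the largest value of $(\frac1n\sum_i r_i^2)^{1/2}$, where the $r_i$ are the nearest-neighbor distances in a set of at most $n$ points. The upper bound holds with high probability and for every convex Lipschitz loss. In particular, the optimal rate is $n^{-1/2}$ for Lipschitz functions on the square and for $\frac12$-Hölder functions on the interval. On these two classes, the best proper learners are slower by factors of $\sqrt{\log n}$ and $\log n$, and transductive learners lose at least as much.

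## 1 Introduction

Lipschitz functions are the basic hypothesis class when a distance is all that is known about the inputs (von Luxburg and Bousquet, 2004; Gottlieb et al., 2017). In agnostic regression, the learner must predict almost as well as the best such function, with no assumption on how the labels arise. For binary classes, the optimal agnostic rate is known up to constants in terms of the VC dimension. To our knowledge, no formula of this precision has been available for Lipschitz regression.

The standard upper bound is uniform convergence. By Kantorovich–Rubinstein duality, its rate is an empirical Wasserstein distance, to which every length scale of the space contributes. The standard lower bound shatters a packing at a single scale. The two agree when one scale dominates, but they separate when many scales matter equally. On the unit square they are $\sqrt{\log n/n}$ and $1/\sqrt n$. For $\frac12$-Hölder functions on the interval they are $\log n/\sqrt n$ and $1/\sqrt n$.

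We show that neither bound is the answer in general. The minimax rate is given by a sum of squared nearest-neighbor distances. In this sum, different regions of the space may use different scales, but each region is counted only once. Two spaces whose packing numbers agree up to constants can therefore have different rates.

Our learner descends a tree of cells and uses a dichotomy for convex losses. In each cell, either the loss confines the prediction to a short interval, or it is nearly linear on an interval as long as the cell's diameter. In the first case, moving to smaller cells costs little. In the second case, the learner stops and lets the smaller cells vote. The votes have larger amplitudes than a Lipschitz function could have, and the resulting gain pays for the fine scales. The main difficulty is to choose the stopping scale without a union bound over scales. We resolve it with a randomized rule and a concave potential.

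This learner is improper, and it has to be: proper learners cannot beat the Wasserstein rate. The same obstruction applies to leave-one-out transductive learners. Hence the equivalence between agnostic transductive and PAC learning, which Dughmi et al. (2025) proved for binary classification and asked to extend, does not hold up to constant factors for regression.

## 2 Related work

**Lipschitz learning and optimal transport.** Von Luxburg and Bousquet (2004) bounded the Rademacher complexity of Lipschitz classes through covering numbers, and Gottlieb et al. (2017) gave efficient regression algorithms in doubling spaces. Chuang et al. (2021) expressed margin bounds directly through transport costs. In the plane, the empirical transport cost has order $\sqrt{\log n/n}$ (Ajtai et al., 1984; Bobkov and Ledoux, 2021). Lower bounds for arbitrary learners use the fat-shattering dimension (Bartlett and Long, 1998), which for Lipschitz classes is a packing number (see Ashlagi et al., 2026). Our lower bound is a multiscale version of that argument. The main contribution is the matching upper bound.

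**Improper and multiscale learners.** Rakhlin et al. (2017) studied improper learning under squared loss. Their regret bound also has a logarithmic factor at the critical entropy growth $\varepsilon^{-2}$. Cesa-Bianchi et al. (2017) turned chaining into tree-based algorithms, whose bounds sum over levels. Choosing a local scale from the data goes back to Lepski's method (Lepski et al., 1997). We use the nested cells of Christ (1990) and a stability argument in the style of Bousquet and Elisseeff (2002). We pass from a leave-one-out bound to a high-probability bound by the two-martingale argument of Aden-Ali et al. (2023), which Dughmi et al. (2025) adapted to the agnostic setting.

## 3 Preliminaries

**Agnostic regression.** Let $(\mathcal X,d)$ be a nonempty totally bounded metric space, and let $\mathcal F$ be the class of $1$-Lipschitz functions $\mathcal X\to[0,1]$. Replacing $d$ by $\min\{d,1\}$ does not change $\mathcal F$, so we assume $d\le1$.

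A *convex Lipschitz loss* is a measurable function $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument. Its right derivative $\ell'(\cdot,y)$ is nondecreasing and takes values in $[-1,1]$. For a distribution $P$ on $\mathcal X\times\mathcal Y$, write
$$L(h)=\mathbb E\,[\ell(h(x),y)-\ell(0,y)],\qquad \mathcal E(h)=L(h)-\inf_{f\in\mathcal F}L(f).$$
Subtracting $\ell(0,y)$ only serves to ensure integrability. A learner maps $n$ independent examples from $P$ to a predictor. It is *proper* if the predictor always lies in $\mathcal F$. By *absolute loss* we mean $\ell(t,y)=|t-y|$ with $\mathcal Y=[0,1]$. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

**Nearest-neighbor distances.** For a finite set $T\subseteq\mathcal X$ and $x\in T$, let $r_T(x)$ be the distance from $x$ to the nearest other point of $T$. Set $r_T(x)=1$ if $T=\{x\}$. Define
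$$\nu_n=\sup_{1\le|T|\le n}\Big(\frac1n\sum_{x\in T}r_T(x)^2\Big)^{1/2}.$$
The definition gives
$$\nu_n\ge n^{-1/2},\qquad \nu_M\le\sqrt{n/M}\;\nu_n\quad\text{for }M\le n.\tag{1}$$

**Wasserstein distance.** Since $d\le 1$, the $1$-Wasserstein distance is $W_1(\mu,\mu')=\sup_{f\in\mathcal F}\int f\,d(\mu-\mu')$. Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$, and put
$$\mathcal W_n=n^{-1/2}+\sup_\mu\mathbb E\,W_1(\mu_n,\mu).$$

## 4 Minimax rate via nearest-neighbor distances

We first describe the learner, then state matching upper and lower bounds, and finally evaluate them for Hölder classes.

### 4.1 Setup

If $n\le2$, the learner predicts $0$. Otherwise let $m=\lfloor n/3\rfloor$. The first $2m$ examples are used for searching and the next $m$ for voting.

**Cells.** Let $\delta_j=24^{-j}$, and let $J$ be the least integer with $\delta_J\le n^{-1/2}$. For $1\le j\le J$, fix a maximal set $\mathcal N_j\subseteq\mathcal X$ whose pairwise distances are at least $\delta_j/4$. Send each $x\in\mathcal X$ to a nearest point of $\mathcal N_J$, and each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. Ties are broken in a fixed order.

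The points whose chain passes through $z\in\mathcal N_j$ form the level-$j$ *cell* with center $z$. Empty cells are discarded, and the root, at level $0$, is $\mathcal X$. Cells at different levels count as different nodes, even if they coincide as sets. For a level-$j$ cell $A$, write $\delta_A=\delta_j$. An *antichain* is a family of pairwise disjoint cells.

**Search.** Given a sample $S=((x_i,y_i))_i$, let $N_A$ be the number of its points in $A$, and put
$$\sigma_A=\sqrt{N_A+1},\qquad D_A(\theta)=\sum_{i:\,x_i\in A}\ell'(\theta,y_i).$$
The search starts at the root, which receives the value $0$. A visited cell $A$ that receives $u$ considers the $241$ *candidates* $v=u+k\delta_A$, where $k$ is an integer with $|k|\le120$. Each candidate has a *strength* and a *tilt*:
$$s_A(v)=\big[\min\{D_A(v+2\delta_A),\,-D_A(v-2\delta_A)\}\big]_+,$$
$$b_A(v)=\max\{|D_A(v-\delta_A)|,\,|D_A(v+\delta_A)|\}.$$
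The first entry of the minimum is omitted for the highest candidate, and the second is omitted for the lowest. The cell draws one of $482$ actions, with probabilities proportional to the following weights:
$$\text{pass }v:\ \frac{s_A(v)}{\sigma_A},\qquad\qquad \text{stop at }v:\ \frac{\sigma_A}{\sigma_A+b_A(v)}.$$
If $A$ passes $v$, each child of $A$ is visited and receives $v$. If $A$ stops, none of its children is visited. We call the collection of all actions a *run* and denote it by $\pi$.

**Vote.** Suppose that $A$ stops at $v$. Each voting example $(x',y')$ with $x'\in A$ independently casts a sign in $\{-1,1\}$ with mean $-\ell'(v,y')$. For a cell $B$ below $A$, let $\mathrm{maj}_B$ be the majority of the signs cast in $B$, with ties decided by a fair coin. For $x\in A$, let $B_1(x),B_2(x),\dots$ be the successive cells below $A$ that contain $x$. Define
$$h_\pi(x)=v+\delta_A\sum_{k\ge1}2^{-k}\,\mathrm{maj}_{B_k(x)}.$$
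On a level-$J$ cell that passes $v$, set $h_\pi=v$.

**Average.** Draw $M$ uniformly from $\{m+1,\dots,2m\}$ and run the search on the first $M-1$ examples. The output $\hat h$ is the pointwise mean of $h_\pi$ over $M$, the run, the signs and the coins. It is a deterministic function of the data.

### 4.2 Main theorem

**Theorem 1 (Upper bound).** *For every totally bounded metric space, convex Lipschitz loss, distribution $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\mathcal E(\hat h)\le C\Big(\nu_n+\sqrt{\frac{\log(1/\beta)}{n}}\Big).$$
*In particular, $\mathbb E\,\mathcal E(\hat h)\le C\nu_n$.*

**Theorem 2 (Lower bound).** *Under absolute loss, every learner has a distribution $P$ on which its output $h$ satisfies $\mathbb E\,\mathcal E(h)\ge\nu_n/20$ and $\Pr[\mathcal E(h)\ge\nu_n/40]\ge1/7$.*

The proofs are in Appendices A.1 and A.2. Together they show that the minimax excess risk under absolute loss is $\Theta(\nu_n)$, with constants that do not depend on the space.

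To see where $\nu_n$ comes from, note that an uncertain decision in a cell $A$ costs about $\delta_A\sqrt{N_A}/n$. Chaining adds this cost over the whole tree. Our analysis charges it only to antichains, on which its sum is $O(\nu_n)$. Below a stopping cell, the vote amplitudes decay like $2^{-k}$ while the increments of a Lipschitz function decay like $24^{-k}$, which makes the costs summable. Above a stopping cell, the scaled strengths contract from one level to the next, unless the learner gains on the comparator. This prevents a long sequence of costly borderline decisions.

### 4.3 Specialization to Hölder classes

Hölder functions of order $\alpha\le1$ are Lipschitz for the $\alpha$-th power of the metric, so the theorems apply to them directly.

**Corollary 3 (Hölder rates).** *Let $\mathcal X=[0,1]^D$ and $d(x,x')=\|x-x'\|_\infty^\alpha$ with $0<\alpha\le1$. The minimax excess risk under absolute loss has order $n^{-\min\{1/2,\,\alpha/D\}}$, with constants depending only on $D$ and $\alpha$. This includes the critical case $D=2\alpha$.*

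The proof is in Appendix A.4.

*Remark.* Theorem 1 also covers squared loss with labels in $[0,1]$: apply it to the Huber loss and clip $\hat h$ to $[0,1]$. The excess squared risk is therefore $O(n^{-1/2})$ when $D=2\alpha$, again without a logarithm.

## 5 Proper and transductive learners

We next compare the optimal rate with what restricted learners can achieve. In the leave-one-out transductive model, a learner sees $x_1,\dots,x_n$ and all labels except $y_i$, and outputs a prediction $\hat y_i$. Its excess error is the worst case, over all labeled samples, of
$$\frac1n\sum_i\mathbb E|\hat y_i-y_i|-\inf_{f\in\mathcal F}\frac1n\sum_i|f(x_i)-y_i|.$$

**Proposition 4 (Wasserstein rate).** *Under absolute loss, the minimax expected excess risk of proper learners is $\Theta(\mathcal W_n)$, and every transductive learner has excess error at least $c\,\mathcal W_n$. Moreover, $\mathcal W_n\le C\nu_n\log(2n)$.*

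The proof, in Appendix A.3, uses standard Rademacher arguments. The lower bound for proper learners follows the approach in Sridharan (2012). Combined with Theorem 1, the proposition gives strict separations.

**Corollary 5 (Three critical spaces).** *Each of the following spaces has packing numbers of order $\varepsilon^{-2}$. For $n\ge 2$, their minimax rates under absolute loss have the following orders.*

| Space | Metric | All learners | Proper learners |
|---|---|---|---|
| $\{1,2,\dots\}$ | $\min\{i,j\}^{-1/2}$ for $i\ne j$ | $\sqrt{\log n/n}$ | $\sqrt{\log n/n}$ |
| $[0,1]^2$ | $\lVert x-x'\rVert_\infty$ | $1/\sqrt n$ | $\sqrt{\log n/n}$ |
| $[0,1]$ | $\lvert x-x'\rvert^{1/2}$ | $1/\sqrt n$ | $\log n/\sqrt n$ |

The first two rows show that the order of the packing numbers does not determine the minimax rate. The last row attains the largest gap that Proposition 4 allows. In that row, $O(\varepsilon^{-2}\log(2/\beta))$ examples suffice for agnostic PAC learning, whereas transductive excess error $\varepsilon$ requires $\Omega(\varepsilon^{-2}\log^2(1/\varepsilon))$ points.

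## 6 Conclusion

The minimax rate of agnostic Lipschitz regression under absolute loss is determined by nearest-neighbor distances on every totally bounded metric space. The Wasserstein rate describes proper learning instead, and it can be larger by a factor of $\log n$. The optimal learner exploits convexity of the loss to pay for only one scale in each region.

**Limitations.** Our constants are large, and the rate is a worst case over input distributions. The lower bound concerns absolute loss, and other losses may admit faster rates. The argument uses scalar predictions and the small oscillation of Lipschitz functions on cells. It does not give sharp rates for higher-order smoothness or for general real-valued classes.

## A Proofs

### A.1 Proof of the upper bound

For $n\le2$, the excess risk is at most $1$ and the claim follows from (1). Assume $n\ge3$, and fix $f\in\mathcal F$ with $\mathcal E(f)\le\nu_n$.

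We shift $f$ cell by cell so that it follows the search. Lemmas 2–5 show that the shifts cost $O(\nu_n)$. Lemmas 6 and 7 show that the votes compete with the shifted function.

#### Geometry of the cells

**Lemma 1.** *Every cell $A$ has diameter at most $\delta_A$. If $\mathcal A$ is an antichain, $p_A\ge0$, $\sum_{A\in\mathcal A}p_A\le1$, and $M$ is a positive integer, then*
$$\sum_{A\in\mathcal A}\delta_A\min\{p_A,\sqrt{p_A/M}\}\le32\nu_M.$$

*Proof.* By maximality, every point is within $\delta_j/4$ of $\mathcal N_j$. So for $j\ge1$, a point is within $\sum_{k\ge j}\delta_k/4\le\delta_j/2$ of the center of its level-$j$ cell. The root has diameter at most $1$. This proves the first claim.

Take disjoint cells $A,B$ with centers $z,z'$ and levels $j\le k$. If $j=k$, then $d(z,z')\ge\delta_j/4$. Otherwise let $z''$ be the level-$(j+1)$ point of the chain from $z'$. It is at least as close to another point of $\mathcal N_j$ as to $z$, so $d(z'',z)\ge\delta_j/8$. Also $d(z',z'')\le\delta_{j+1}/2=\delta_j/48$. In both cases,
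$$d(z,z')\ge\max\{\delta_A,\delta_B\}/16.$$

Hence an antichain of at most $M$ cells satisfies $\sum\delta_A^2\le256M\nu_M^2$. For a single cell this follows from (1). By Cauchy–Schwarz, the $M$ cells of $\mathcal A$ with largest $\delta_A$ contribute at most $16\nu_M$. Any remaining cells have $\delta_A\le16\nu_M$, so they contribute at most $16\nu_M$ as well. ∎

#### A comparator that follows the search

Let $f_A=\frac12(\sup_Af+\inf_Af)$. Then
$$|f-f_A|\le\delta_A/2\ \text{ on }A,\qquad |f_B-f_A|\le\delta_A/2\ \text{ for each child }B\text{ of }A.\tag{2}$$
For a candidate $v$ at $A$, put $t_v=v-f_A$. We give each visited cell an incoming shift $\tau_A$ and an outgoing shift $\tau'_A$ as follows.

- The root has incoming shift $0$. Every other visited cell inherits the outgoing shift of its parent.
- If $A$ stops at $v$, then $\tau'_A=t_v$.
- If $A$ passes $v$, then $\tau'_A$ is the point of $[t_v-3\delta_A,\,t_v+3\delta_A]$ nearest to $\tau_A$.

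If $A$ receives $u$, then $|f_A+\tau_A-u|\le96\delta_A$. This is clear at the root. At any other cell, (2) and the rule for passing give the bound $3.5\cdot24\,\delta_A$. Consequently,
$$\begin{aligned}&|t_v-\tau_A|\le216\delta_A&&\text{for every candidate},\\ &t_v\ge\tau_A+24\delta_A&&\text{for the highest candidate},\\ &t_v\le\tau_A-24\delta_A&&\text{for the lowest candidate}.\end{aligned}\tag{3}$$
Summing a geometric series shows that every shift at or below $A$ is within $226\delta_A$ of $\tau_A$.

For $z=(x,y)$, let $A$ be the last visited cell containing $x$, and let $v$ be the value it chose. Define
$$q_\pi(z)=\ell(f(x)+\tau'_A,y)-\ell(f(x),y)+\mathbf 1\{A\text{ stops}\}\,\delta_A\big[\ell'(v+\delta_A,y)-\ell'(v-\delta_A,y)\big].$$
This depends on the search sample only through the run, and $|q_\pi|\le228$. Let $q(S,z)$ be its mean over runs on the sample $S$. It does not depend on the order of $S$.

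Until the end of Lemma 5, the sample $S$ is fixed and arbitrary. Define the convex function
$$\Lambda_A(t)=\sum_{i:\,x_i\in A}\ell(f(x_i)+t,y_i),$$
with right derivative $\Lambda'_A$. By (2) and monotonicity of $\ell'$, every candidate $v$ satisfies
$$D_A(v+2\delta_A)\le\Lambda'_A(t_v+3\delta_A),\qquad \Lambda'_A(t_v-3\delta_A)\le D_A(v-2\delta_A),\tag{4}$$
$$|\Lambda'_A(t)|\le b_A(v)\quad\text{whenever }|t-t_v|\le\delta_A/2.\tag{5}$$
For a visited cell, let $s_A=\max_vs_A(v)$, let $Z_A$ be the total weight of its actions, and let
$$G_A=\max\{0,\ -\Lambda'_A(\tau_A+12\delta_A),\ \Lambda'_A(\tau_A-12\delta_A)\}.$$
All three are determined before $A$ acts.

**Lemma 2.** *At each visited cell, some candidate has $b_A(v)\le s_A$. Moreover, $Z_A\ge\max\{1,s_A/\sigma_A\}$, and the cell stops with probability at least $\frac1{241}(1+s_A/\sigma_A)^{-2}$.*

*Proof.* Let $v$ be the highest candidate with $D_A(v-2\delta_A)<-s_A$, or the lowest candidate if there is none. Since $s_A(v)\le s_A$, the candidate $v$ is not the highest of all, and $D_A(v+2\delta_A)\le s_A$. The choice of $v$, applied to the next candidate $v+\delta_A$, gives $D_A(v-\delta_A)\ge-s_A$. As $D_A$ is nondecreasing, $b_A(v)\le s_A$.

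Put $r=s_A/\sigma_A$. One passing action has weight $r$, and stopping at $v$ has weight at least $1/(1+r)$. The other claims follow from
$$\max\{1,r\}\le r+\frac1{1+r}\le Z_A\le241(1+r).\qquad∎$$

**Lemma 3.** *If a visited cell $A$ takes an action of positive weight with value $v$, then*
$$\Lambda_A(\tau'_A)-\Lambda_A(\tau_A)\le-6\delta_AG_A+228\,\delta_Ab_A(v)\,\mathbf 1\{A\text{ stops}\}.$$

*Proof.* We drop the subscript $A$.

Suppose that the cell passes $v$, so that $s(v)>0$. By (4), $\Lambda'(t_v-3\delta)<0$ unless $v$ is lowest, and $\Lambda'(t_v+3\delta)>0$ unless $v$ is highest. By (3), the shift cannot increase when $v$ is lowest and cannot decrease when $v$ is highest. Therefore $\Lambda$ is nonincreasing along the segment from $\tau$ to $\tau'$. This settles the case $G=0$.

Suppose that $G=-\Lambda'(\tau+12\delta)>0$. Then $t_v+3\delta>\tau+12\delta$. For the highest candidate this follows from (3), and for the others from $\Lambda'(t_v+3\delta)>0$. Thus $\tau'=t_v-3\delta>\tau+6\delta$. Since $\Lambda'\le-G$ on $[\tau,\tau+6\delta]$, the decrease is at least $6\delta G$.

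If instead $G=\Lambda'(\tau-12\delta)>0$, the same reasoning gives $\tau'<\tau-6\delta$. Since $\Lambda'\ge G$ on $[\tau-6\delta,\tau]$, the decrease is again at least $6\delta G$.

Now suppose that the cell stops at $v$. By the definition of $G$, some $t\in\{\tau,\tau\pm12\delta\}$ has $\Lambda(t)\le\Lambda(\tau)-12\delta G$. By convexity, (5) and (3),
$$\Lambda(t_v)\le\Lambda(t)+b(v)|t-t_v|\le\Lambda(t)+228\,\delta\,b(v).\qquad∎$$

The next lemma is the contraction that lets us avoid a union bound over scales.

**Lemma 4.** *If a cell $A$ of level less than $J$ passes a value, its children $B$ satisfy*
$$\sum_B\delta_Bs_B\le\tfrac12\,\delta_As_A+2\sum_B\delta_BG_B.$$

*Proof.* Let $v^*$ be the candidate at $A$ given by Lemma 2. Put $t^*=v^*-f_A$ and $t^\pm=t^*\pm\delta_A/2$. Define $g_B^\pm=\Lambda'_B(t^\pm)$, so that $g_B^-\le g_B^+$. Since $\Lambda_A=\sum_B\Lambda_B$, inequality (5) gives
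$$\Big|\sum_Bg_B^+\Big|\le s_A,\qquad\Big|\sum_Bg_B^-\Big|\le s_A.\tag{6}$$

Consider a candidate $v$ at $B$ that is neither highest nor lowest. Because $t^+-t^-=24\delta_B$, either $t_v+3\delta_B\le t^+$ or $t_v-3\delta_B\ge t^-$. So (4) gives $s_B(v)\le\max\{g_B^+,-g_B^-\}$. For the two extreme candidates, (3) and (4) give $s_B(v)\le G_B$. Hence
$$s_B\le\max\{g_B^+,\,-g_B^-,\,G_B\}.$$

All children have the same incoming shift $\tau$. If $\tau\le t^*$, then $t^+\ge\tau+12\delta_B$, so $g_B^+\ge-G_B$ for every child. It follows that
$$s_B\le(g_B^++G_B)+(g_B^+-g_B^-)+G_B.$$
Indeed, the three summands are nonnegative, the first is at least $g_B^+$, and the last two add up to at least $-g_B^-$. If $\tau>t^*$, then $g_B^-\le G_B$ for every child, and in the same way
$$s_B\le(G_B-g_B^-)+(g_B^+-g_B^-)+G_B.$$
In either case, (6) yields $\sum_Bs_B\le3s_A+2\sum_BG_B$. Multiply by $\delta_B=\delta_A/24$. ∎

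**Lemma 5.** *For every sample $S=(z_1,\dots,z_M)$, with $S^{-i}$ denoting $S$ without $z_i$,*
$$\frac1M\sum_{i=1}^Mq(S^{-i},z_i)\le C\nu_M.$$

*Proof.* Expectations in this proof are over a run on the full sample $S$, and $\sum_A$ ranges over the cells it visits. Put $c_A=\delta_A\sqrt{N_A}$.

*Step 1: the loss on the full sample.* Telescoping along the path of each $x_i$ gives
$$\sum_iq_\pi(z_i)=\sum_A\Big[\Lambda_A(\tau'_A)-\Lambda_A(\tau_A)+\mathbf 1\{A\text{ stops}\}\,\delta_A\big(D_A(v_A+\delta_A)-D_A(v_A-\delta_A)\big)\Big],$$
where $v_A$ is the value chosen at $A$. By Lemma 3, each bracket is at most
$$-6\delta_AG_A+230\,\delta_Ab_A(v_A)\mathbf 1\{A\text{ stops}\}.$$
Given the actions above $A$, the mean of $b_A(v_A)\mathbf 1\{A\text{ stops}\}$ is at most $241\sigma_A/Z_A$, and it is zero if $N_A=0$. Since $\sigma_A\le\sqrt{2N_A}$ when $N_A\ge1$,
$$\sum_iq(S,z_i)\le\mathbb E\sum_A\Big(\frac{Cc_A}{Z_A}-6\delta_AG_A\Big).\tag{7}$$

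*Step 2: deleting one example.* Suppose that $x_i\in A$ and that $A$ receives the same value under $S$ and $S^{-i}$. Deleting $z_i$ changes each strength or tilt $r$ to some $r'$ with $|r-r'|\le1$ and $0\le r'\le N_A$. Thus
$$\Big|\frac r{\sigma_A}-\frac{r'}{\sqrt{N_A}}\Big|\le\frac1{\sigma_A}+N_A\Big(\frac1{\sqrt{N_A}}-\frac1{\sigma_A}\Big)\le\frac2{\sigma_A}.$$
The map $t\mapsto1/(1+t)$ is $1$-Lipschitz on $[0,\infty)$, so each of the $482$ weights changes by at most $2/\sigma_A$. The two action distributions therefore have total variation distance at most $964/(\sigma_AZ_A)$.

Couple the two runs along the path of $x_i$, using a maximal coupling at each cell for as long as they agree. If they first disagree at $A$, both final shifts are within $226\delta_A$ of $\tau_A$. The two values of $q_\pi(z_i)$ then differ by at most $454\delta_A$. Hence
$$q(S^{-i},z_i)-q(S,z_i)\le\mathbb E\sum_{A\ni x_i}\frac{C\delta_A}{\sigma_AZ_A}.$$
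Sum over $i$, use $N_A/\sigma_A\le\sqrt{N_A}$, and add (7). For a universal constant $C_0$, we obtain
$$\sum_iq(S^{-i},z_i)\le\mathbb E\sum_A\Big(\frac{C_0c_A}{Z_A}-6\delta_AG_A\Big).\tag{8}$$

*Step 3: a potential.* Let $H_A$ be the maximum of $\sum_Bc_B$ over antichains in the subtree rooted at $A$. Then $H_A\ge c_A$, and $H_A\ge\sum_BH_B$ when $B$ ranges over the children of $A$. Lemma 1 with $p_B=N_B/M$ gives $H_{\rm root}\le32M\nu_M$.

Let $\Psi(e,w)=ew/(e+w)$ on $[0,\infty)^2$, with $\Psi(0,0)=0$. This function is concave and positively homogeneous, hence superadditive. It is also nondecreasing in both arguments, $1$-Lipschitz in $e$, and at most $w$. Put $K=3\sqrt{C_0}$ and
$$e_A=\delta_As_A,\qquad\Psi_A=\Psi(e_A,KH_A),\qquad\Gamma_A=\Psi_A-\Psi(e_A/2,KH_A)\ge0.$$
By Lemma 4 and these properties, the visited children $B$ of any visited cell $A$ satisfy
$$\sum_B\Psi_B\le\Psi(e_A/2,KH_A)+2\sum_B\delta_BG_B.$$
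Summing over all visited cells gives, for every run,
$$\sum_A\Gamma_A\le KH_{\rm root}+2\sum_A\delta_AG_A.\tag{9}$$

*Step 4: paying for each cell.* Cells with $c_A=0$ contribute no positive term to (8). We split the others into two groups.

Suppose that $e_A\ge Kc_A$. The difference
$$\Psi(e,w)-\Psi(e/2,w)=\frac{ew^2}{(e+w)(e+2w)}$$
is increasing in $w$. Evaluating it at $w=Kc_A\le KH_A$ gives $\Gamma_A\ge K^2c_A^2/(6e_A)$. Lemma 2 gives $Z_A\ge e_A/(\sqrt2\,c_A)$. Since $K^2=9C_0$, we get $C_0c_A/Z_A\le\Gamma_A$.

Suppose that $e_A<Kc_A$. Then $s_A/\sigma_A<K$, and Lemma 2 gives
$$\frac{c_A}{Z_A}\le c_A\le241(1+K)^2\,c_A\Pr[A\text{ stops}\mid\text{the actions above }A].$$
The stopping cells form an antichain, so the sum of their $c_A$ is at most $H_{\rm root}$.

Together with (9), these bounds show that the right side of (8) is at most
$$\big(K+241C_0(1+K)^2\big)H_{\rm root}\le CM\nu_M.\qquad∎$$

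#### The votes

Now fix a run $\pi$. For any cell $B$, put $p_B=P(x\in B)$. If $B$ lies below a cell that stops at $v$, put
$$\eta_B=-\mathbb E\,[\mathbf 1_B(x)\,\ell'(v,y)].$$
In the next two lemmas, the randomness comes from the $m$ voting examples, their signs and the coins.

**Lemma 6.** *Every cell $B$ below a stopping cell has the following properties.*

1. *$\eta_B\,\mathbb E\,\mathrm{maj}_B\ge0$. The conditional probability of $\eta_B\mathrm{maj}_B<0$ is nonincreasing in the number of voting examples in $B$.*
2. *If $mp_B\ge1$ and $0<\rho\le1$, then $\rho|\eta_B|-\eta_B\,\mathbb E\,\mathrm{maj}_B\le8\rho^2\sqrt{p_B/m}$.*
3. *For all $\lambda\ge0$, $\mathbb E\exp\big(\lambda\eta_B(\mathbb E\,\mathrm{maj}_B-\mathrm{maj}_B)\big)\le\exp(C\lambda^2p_B/m)$.*

*Proof.* We drop the subscript. The case $\eta=0$ is trivial, so by symmetry assume $\eta>0$. Given their number, the signs cast in $B$ are independent with mean $a=\eta/p$. Let $\varphi_N(a)$ be the mean of the majority of $N$ such signs.

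Majority is the Bayes rule for deciding between the equally likely means $a$ and $-a$. Hence $\varphi_N(a)$ is nondecreasing in $N$. Since $\varphi_0=0$, part 1 follows.

For part 2, deleting a uniformly random sign shows that $\varphi_{2k+2}=\varphi_{2k+1}$. Differentiation gives
$$\varphi'_{2k+1}(a)=(2k+1)\binom{2k}k4^{-k}(1-a^2)^k.$$
So $\varphi(a)=\mathbb E\,\varphi_N(a)$, with $N\sim\mathrm{Bin}(m,p)$, is concave and nondecreasing on $[0,1]$, and $\varphi(0)=0$. Let $\Sigma$ be the sum of the signs cast in $B$. Since $\eta(1-\mathrm{maj})\le2|\Sigma/m-\eta|$ and $\operatorname{Var}\Sigma\le mp$,
$$a(1-\varphi(a))\le\frac2{\sqrt{mp}}\qquad\text{for all }a\in[0,1].\tag{10}$$
This proves part 2 when $\rho\ge1/2$.

For $\rho<1/2$, let $a_0=\min\{1,4/\sqrt{mp}\}$. Then $\varphi(a_0)\ge1/2$. If $a_0<1$, this follows from (10). If $a_0=1$, it follows from $\varphi(1)=1-(1-p)^m\ge1-e^{-1}$. By concavity and monotonicity, $\varphi(a)\ge\frac12\min\{1,a/a_0\}$. Thus
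$$a(\rho-\varphi(a))\le\frac{\rho^2a_0}2\le\frac{2\rho^2}{\sqrt{mp}}.$$
Multiplying by $p$ completes part 2.

For part 3, Chernoff's bound gives
$$\Pr[\Sigma\le0]\le\big(1-p+p\sqrt{1-a^2}\big)^m\le e^{-m\eta^2/(2p)}.$$
So $Y=\eta(1-\mathrm{maj})$, which takes values in $\{0,2\eta\}$, satisfies $\mathbb E\exp(mY^2/(8p))\le2$. Part 3 now follows from a standard fact: $\mathbb E\,e^{Y^2/\kappa^2}\le2$ implies $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{C\lambda^2\kappa^2}$ (Vershynin, 2018, Sections 2.5–2.6). ∎

Define the linearized loss of the votes by
$$U_\pi=\sum_{A\text{ stops}}\mathbb E_{(x,y)\sim P}\Big[\mathbf 1_A(x)\,\ell'(v_A,y)\big(h_\pi(x)-v_A-f(x)+f_A\big)\Big].$$

**Lemma 7.** *For every run $\pi$ and every $\lambda\ge0$, $\ \mathbb E\,e^{\lambda U_\pi}\le\exp(C\lambda\nu_n+C\lambda^2/m)$.*

*Proof.* Let $\mathcal B_k$ be the family of cells exactly $k$ levels below a stopping cell. It is an antichain. For $B\in\mathcal B_k$, let $A(B)$ be that stopping cell. Then
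$$U_\pi=-\sum_{A\text{ stops}}\mathbb E_{(x,y)}\big[\mathbf 1_A(x)\,\ell'(v_A,y)(f(x)-f_A)\big]-\sum_{k\ge1}2^{-k}V_k,$$
where
$$V_k=\sum_{B\in\mathcal B_k}\delta_{A(B)}\,\eta_B\,\mathrm{maj}_B.$$

*The mean.* Call a cell *large* if $p_B\ge1/m$. Let $B^*(x)$ be the first cell on the path from the root to $x$ that is not large or has level $J$. These cells form an antichain, so Lemma 1 and (1) give
$$\mathbb E\,\delta_{B^*(x)}\le32\nu_m+\delta_J\le C\nu_n.$$

For $x$ in a stopping cell $A$, telescope $f(x)-f_A$ along the large cells below $A$ that contain $x$. The last cell used has level $J$, or its child containing $x$ is not large. By (2), the remainder is therefore at most $12\delta_{B^*(x)}$ in absolute value.

The increment at $B\in\mathcal B_k$ is constant on $B$. By (2), its absolute value is at most
$$12\delta_B=\delta_{A(B)}2^{-k}\rho_k,\qquad\text{where }\rho_k=12^{1-k}.$$
By Lemma 6(1), dropping the votes of cells that are not large can only increase the mean of $U_\pi$. Lemma 6(2) and Lemma 1 then give
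$$\begin{aligned}\mathbb E\,U_\pi&\le C\nu_n+\sum_{k\ge1}\ \sum_{\text{large }B\in\mathcal B_k}\delta_{A(B)}2^{-k}\big(\rho_k|\eta_B|-\eta_B\,\mathbb E\,\mathrm{maj}_B\big)\\ &\le C\nu_n+96\sum_{k\ge1}\rho_k\sum_{\text{large }B\in\mathcal B_k}\delta_B\sqrt{p_B/m}\ \le\ C\nu_n.\end{aligned}$$

*The fluctuations.* Fix $k$. Given the numbers of voting examples in the cells of $\mathcal B_k$, their majorities are independent. By Lemma 6(1), the conditional mean of $\exp(-\lambda\delta_{A(B)}\eta_B\mathrm{maj}_B)$ is a nonincreasing function of the count in $B$.

Multinomial counts are negatively associated. In particular, the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the means (Joag-Dev and Proschan, 1983). Lemma 6(3), together with $\delta_{A(B)}\le1$ and $\sum_Bp_B\le1$, therefore gives
$$\mathbb E\,e^{\lambda(\mathbb EV_k-V_k)}\le e^{C\lambda^2/m}.$$
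Finally, $U_\pi-\mathbb EU_\pi=\sum_k2^{-k}(\mathbb EV_k-V_k)$ and $\sum_k2^{-k}\le1$. Convexity of the exponential gives the same bound for $U_\pi-\mathbb EU_\pi$. ∎

#### Completing the proof

Suppose that $x$ lies in a cell $A$ that stops at $v$. Then $|h_\pi(x)-v|\le\delta_A$ and $f(x)+\tau'_A=v+f(x)-f_A$. By convexity,
$$\ell(h_\pi(x),y)\le\ell(v,y)+\ell'(v,y)(h_\pi(x)-v)+\delta_A\big[\ell'(v+\delta_A,y)-\ell'(v-\delta_A,y)\big],$$
$$\ell(f(x)+\tau'_A,y)\ge\ell(v,y)+\ell'(v,y)(f(x)-f_A).$$
If instead $x$ lies in a level-$J$ cell $A$ that passes a value, then $|h_\pi(x)-f(x)-\tau'_A|\le4\delta_J$. Combining the two cases,
$$L(h_\pi)-L(f)\le\mathbb E_z\,q_\pi(z)+U_\pi+4\delta_J.$$

Let $S_M$ denote the first $M$ examples. Let $\bar U$ be the mean of $U_\pi$ over $M$, the run, the signs and the coins. Since $L$ is convex,
$$L(\hat h)-L(f)\le\frac1m\sum_{M=m+1}^{2m}\mathbb E_z\,q(S_{M-1},z)+\bar U+4\delta_J.\tag{11}$$

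Condition on the search examples. The voting examples are independent of them, so by Jensen's inequality $\bar U$ satisfies the bound of Lemma 7. By Chernoff's bound, with probability at least $1-\beta/3$,
$$\bar U\le C\nu_n+C\sqrt{\log(3/\beta)/m}.$$

For the first term of (11), put $Q_M=q(S_{M-1},z_M)$, so that $|Q_M|\le228$. We use two martingales.

First, $\mathbb E[Q_M\mid z_1,\dots,z_{M-1}]=\mathbb E_z\,q(S_{M-1},z)$. The variables $\mathbb E_z\,q(S_{M-1},z)-Q_M$ are therefore martingale differences.

Second, let $\mathcal G_M$ be generated by the multiset $\{z_1,\dots,z_M\}$ and by $z_{M+1},\dots,z_{2m}$. These $\sigma$-fields decrease in $M$, and $Q_M$ is $\mathcal G_{M-1}$-measurable. The variables $Q_M-\mathbb E[Q_M\mid\mathcal G_M]$ are therefore martingale differences in reverse time. By exchangeability, Lemma 5 and (1),
$$\mathbb E[Q_M\mid\mathcal G_M]=\frac1M\sum_{i=1}^Mq(S_M^{-i},z_i)\le C\nu_n.$$

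Apply Azuma's inequality to both sequences. With probability at least $1-2\beta/3$, the first term of (11) is at most $C\nu_n+C\sqrt{\log(3/\beta)/m}$.

Since $m\ge n/5$, $\delta_J\le n^{-1/2}\le\nu_n$ and $\mathcal E(f)\le\nu_n$, the high-probability bound of Theorem 1 follows. Integrating it gives the bound in expectation. ∎

### A.2 Proof of the lower bound

Choose $T=\{x_1,\dots,x_k\}$ with $k\le n$ such that $r_i=r_T(x_i)$ and $R^2=\sum_ir_i^2$ satisfy $R/\sqrt n\ge\frac45\nu_n$. Give $x_i$ the probability $p_i$ and the bias $a_i$, where
$$p_i=\frac12\Big(\frac{r_i^2}{R^2}+\frac1k\Big),\qquad a_i=\frac1{\sqrt{8np_i}}\le\frac12.$$
For $\omega\in\{-1,1\}^k$, let the label at $x_i$ be $r_i$ with probability $(1+\omega_ia_i)/2$, and $0$ otherwise.

Put $f_\omega(x_i)=r_i\mathbf 1\{\omega_i=1\}$. For $i\ne j$,
$$|f_\omega(x_i)-f_\omega(x_j)|\le\max\{r_i,r_j\}\le d(x_i,x_j).$$
By McShane's extension and clipping, $f_\omega$ extends to a member of $\mathcal F$. It minimizes the risk at every $x_i$.

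Clipping $h(x_i)$ to $[0,r_i]$ cannot increase the risk, so we may assume $h(x_i)\in[0,r_i]$. Then
$$\mathcal E(h)=\sum_ip_ia_i\,|h(x_i)-f_\omega(x_i)|\ \in\ [0,\mathcal E^*],$$
where
$$\mathcal E^*=\sum_ip_ia_ir_i\ge\frac R{4\sqrt n}\ge\frac{\nu_n}5.$$

The sample laws for two sign vectors that differ only in coordinate $i$ have Kullback–Leibler divergence
$$np_ia_i\log\frac{1+a_i}{1-a_i}\le4np_ia_i^2=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, it follows that $\mathbb E|h(x_i)-f_\omega(x_i)|\ge r_i/4$.

Hence some $\omega$ has $\mathbb E\,\mathcal E(h)\ge\mathcal E^*/4$. Because $0\le\mathcal E(h)\le\mathcal E^*$, the same $\omega$ has $\Pr[\mathcal E(h)\ge\mathcal E^*/8]\ge1/7$. ∎

### A.3 Proof of the Wasserstein rate

Let $\epsilon_i$ be independent fair signs, and define
$$\mathcal R(n)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\epsilon_if(x_i).$$
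By Jensen's inequality, $\mathcal R$ is nondecreasing. Constant functions give $\mathcal R(n)\ge c\sqrt n$, and symmetrization gives $\mathbb E\,W_1(\mu_n,\mu)\le2\mathcal R(n)/n$. Thus
$$\mathcal W_n\le C\,\mathcal R(n)/n.\tag{12}$$
Next, repeat every point three times. Given its sign, a sum of three fair signs has conditional mean $\pm3/2$. Jensen's inequality therefore gives $\mathcal R(3n)\ge\frac32\mathcal R(n)$.

*Proper lower bound.* Fix $x_1,\dots,x_{3n}$ and put $y_i=(1+\epsilon_i)/2$. Let $P$ be uniform on the $3n$ pairs $(x_i,y_i)$. Every $f\in\mathcal F$ satisfies
$$|f(x_i)-y_i|=\tfrac12-\epsilon_i\big(f(x_i)-\tfrac12\big).$$
A sample reveals the signs on a set $I$ of at most $n$ indices, and $I$ is independent of the signs. The learner's output $h\in\mathcal F$ is independent of the unrevealed signs. Hence
$$\mathbb E\sum_{i\le3n}\epsilon_ih(x_i)=\mathbb E\sum_{i\in I}\epsilon_ih(x_i)\le\mathcal R(n).$$
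Taking the supremum over the points, the worst-case expected excess risk is at least
$$\frac{\mathcal R(3n)-\mathcal R(n)}{3n}\ge\frac{\mathcal R(n)}{6n}\ge c\,\mathcal W_n.$$

*Proper upper bound.* Let the inputs have law $\mu$. By symmetrization and contraction, empirical risk minimization has expected excess risk at most $\frac2n\mathbb E\sup_f\sum_i\epsilon_if(x_i)$. Center $f$ under $\mu$ and introduce an independent copy $(x_i')$ of the inputs. This gives
$$\frac1n\mathbb E\sup_f\sum_i\epsilon_if(x_i)\le\frac1{\sqrt n}+\frac1n\mathbb E\sup_f\sum_i\big(f(x_i)-f(x'_i)\big)\le2\mathcal W_n.$$

*Transductive lower bound.* Use the labels $y_i=(1+\epsilon_i)/2$ on $n$ fixed points. Every leave-one-out prediction has expected loss at least $1/2$. The best function in $\mathcal F$ has expected average loss $\frac12-\frac1n\mathbb E\sup_f\sum_i\epsilon_if(x_i)$. The excess error is therefore at least $\mathcal R(n)/n\ge c\,\mathcal W_n$.

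*Comparison with $\nu_n$.* For $n\le2$ the claim follows from (1). Otherwise, telescope $f$ along the cells of Section 4.1. By (2), and by Lemma 1 applied to each level,
$$\mathcal R(n)\le\sqrt n+n\delta_J+\sup_{x_1,\dots,x_n}\sum_{j=1}^J\ \sum_{B\text{ of level }j}12\delta_B\sqrt{N_B}\le C(J+1)\,n\nu_n.$$
The claim follows from (12) and $J\le C\log(2n)$. ∎

### A.4 Proofs of the corollaries

**Corollary 3.** Put $p=D/\alpha$. For a finite set $T$, the open sup-norm balls of radius $r_T(x)^{1/\alpha}/2$ around its points are disjoint and lie in $[-\frac12,\frac32]^D$. Comparing volumes gives $\sum_{x\in T}r_T(x)^p\le2^D$.

If $p\le2$, then $\sum r_T(x)^2\le2^D$, because $r_T\le1$. If $p>2$ and $|T|\le n$, Hölder's inequality gives $\sum r_T(x)^2\le4n^{1-2/p}$. A single point attains the first order, and a regular grid attains the second. So $\nu_n$ has order $n^{-\min\{1/2,1/p\}}$, and Theorems 1 and 2 apply. ∎

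**Corollary 5.** *The integers.* The set $T=\{1,\dots,n\}$ has $r_T(i)\ge i^{-1/2}$, so $\nu_n\ge\sqrt{\log n/n}$. Every $f\in\mathcal F$ has a limit $f(\infty)$, and $|f(i)-f(\infty)|\le i^{-1/2}$. Suppose that $N_i$ of the $n$ points equal $i$. At most $n$ of these counts are nonzero, so Cauchy–Schwarz gives
$$\mathbb E\sup_f\sum_j\epsilon_jf(x_j)\le\sqrt n+\sum_i\sqrt{N_i/i}\le C\sqrt{n\log n}.$$
Both entries of the first row follow from Theorem 2, (12) and Proposition 4.

*The square.* The first entry is Corollary 3. For the uniform measure, $\mathbb E\,W_1(\mu_n,\mu)\ge c\sqrt{\log n/n}$ (Ajtai et al., 1984). For every measure on the square, $\mathbb E\,W_1(\mu_n,\mu)\le C\sqrt{\log n/n}$ (Bobkov and Ledoux, 2021). Proposition 4 gives the second entry.

*The interval.* Corollary 3 and Proposition 4 give the first entry and the upper bound in the second. It remains to show that $\mathcal R(n)\ge c\sqrt n\log n$ for $n\ge4$. We use the classical Faber–Schauder functions.

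Let $T_I$ be the tent function of height $1$ supported on a dyadic interval $I$. Let $k$ be the largest integer with $2^k\le n/4$. For arbitrary signs $\omega_I$, put
$$g=\sum_{j=0}^k2^{-j/2}\sum_{|I|=2^{-j}}\omega_IT_I.$$
The $j$-th term is bounded by $2^{-j/2}$ and has slope at most $2^{1+j/2}$ in absolute value. Hence $|g|\le4$ and
$$|g(x)-g(x')|\le2\sum_{j\ge0}\min\{2^{-j/2},\,2^{j/2}|x-x'|\}\le14\,|x-x'|^{1/2}.$$
Therefore $\frac12+g/14\in\mathcal F$.

Take $x_i=i/n$. If $|I|=2^{-j}$ with $j\le k$, then $T_I\ge\frac12$ on at least $n2^{-j}/4$ of these points. By Khintchine's inequality,
$$\mathbb E\Big|\sum_i\epsilon_iT_I(x_i)\Big|\ge c\sqrt{n2^{-j}}.$$
Choosing each $\omega_I$ to be the sign of this sum gives
$$\mathcal R(n)\ge c\sum_{j=0}^k2^{-j/2}\cdot2^j\cdot\sqrt{n2^{-j}}\ge c\sqrt n\log n.$$
The proper lower bound $\mathcal R(n)/(6n)$ from Appendix A.3 completes the proof. ∎
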